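# Acceptable errors for proximal point algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which conditions on the errors allow a zero of a maximal monotone operator in a Hilbert space to be found from inexact values of its resolvents, when the algorithm knows the condition but not the errors. The sequence of error norms is known to lie in a solid sequence space $E$, and the $n$-th step size may not exceed a given number $b_n\ge 1$. For every Borel, or more generally analytic, space $E$ we give an explicit necessary and sufficient criterion. If it holds, a single algorithm converges strongly, for every operator having a zero, to the zero nearest to a given point. If it fails, no algorithm converges to a solution even for all linear minimization problems on an interval. In particular, with bounded step sizes no algorithm accepts all errors that tend to zero, whereas every strictly smaller analytic class is accepted by some algorithm. For bounded step sizes and Banach lattices $E$, we show that whenever any algorithm succeeds, so does a four parameter proximal point algorithm with parameters fixed in advance.

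**Keywords:** Proximal point algorithm, monotone operator, strong convergence, nonsummable errors, analytic set.

**2020 Mathematics Subject Classification:** 47J25, 47H05, 47H09, 03E15.

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $A:D(A)\subset H\to 2^H$ is a maximal monotone operator. We consider the inclusion

$$0\in A(x), \tag{1}$$

whose solution set $F$ is assumed to be nonempty. We write $J_\beta=(I+\beta A)^{-1}$, and $P_F$ denotes the projection onto $F$. The proximal point algorithm $x_{n+1}=J_{\beta_n}x_n+e_n$ of Martinet [14] and Rockafellar [17] converges weakly to a point of $F$ if the step sizes $\beta_n$ stay away from zero and

$$(E1)\qquad \sum_{n=0}^\infty\|e_n\|<\infty .$$

Strong convergence can fail [9], but it is restored by adding an anchor $u\in H$ [10, 21]. A general scheme of this kind, due to Yao and Noor [22], is

$$x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ_{\beta_n}x_n+e_n,\qquad \alpha_n+\lambda_n+\gamma_n=1. \tag{2}$$

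Boikanyo and Moroşanu [3, 4] took up the question of which errors are acceptable. Under several sets of hypotheses on the parameters, they proved that (2) converges strongly to $P_Fu$ when (E1) is replaced by

$$(E2)\qquad \|e_n\|/\alpha_n\to0 .$$

Every error sequence tending to zero satisfies (E2) for a suitable null sequence $\{\alpha_n\}$. As is pointed out in [4, Section 5], the parameters are then built from the errors, so each error sequence gets its own algorithm. Later work has weakened the hypotheses on the parameters [16, 20]. Nonsummable errors have also been treated under a prescribed tolerance [13] and under a hypothesis of strong monotonicity type [5].

Here the algorithm is chosen before the errors. Suppose that all we know is that $\{\|e_n\|\}$ belongs to a class $E$, by which we mean a solid linear space of sequences containing the finitely supported ones. Suppose also that $\beta_n$ may not exceed a given number $b_n\ge1$. We ask whether there is an algorithm, of any form, that converges for all operators and all errors in the class.

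Our main result (Theorem 3) answers this question for every analytic class, hence for every Borel class. Call a set of integers *negligible* if its indicator belongs to $E$. Then an algorithm exists if and only if the following condition holds.

> **(E3)** For every sequence $S_1,S_2,\dots$ of negligible sets, there is a bounded nonnegative sequence $\delta\notin E$ such that $\delta_n/b_n\to0$ and the support of $\delta$ meets each $S_j$ in a finite set.

When (E3) holds, we construct an algorithm that converges strongly to $P_Fu$ in any Hilbert space. When it fails, no algorithm works even on the real line. So strong convergence imposes no more restrictions on the errors than weak convergence does.

The criterion covers errors that do not tend to zero, including unbounded ones. For bounded step sizes it shows that *the space $c_0$ of all null sequences is not acceptable, but every analytic class strictly contained in $c_0$ is* (Corollary 1). In Section 4 we determine, again for bounded step sizes, the classes for which four parameter sequences fixed in advance are enough. Among Banach lattices, these are all the acceptable classes.

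The negative statement for $c_0$ is an analogue of Bakushinskii's theorem [1] that ill-posed linear equations cannot be regularized without knowledge of the noise level. For related obstructions in computability theory, see [15]. The proof of necessity adapts the locking sequence argument of Blum and Blum [2]. When $b_n\to\infty$, condition (E3) reduces to a condition on ideals of sets that appears in the work of Laczkovich and Recław [12] and of Debs and Saint Raymond [8] on ideal limits of continuous functions. Our treatment of analytic classes is modelled on that theory, on the covering argument of Solecki [18], and on the even and odd block argument of Talagrand [19]. None of these results is assumed below.

## 2 Preliminaries

The first three lemmas are standard facts about resolvents. We include their short proofs.

**Lemma 1** (Resolvent Identity). *For $m\ge1$ and $u\in H$,*
$$J_mu=J_1\Big(\tfrac1m u+\big(1-\tfrac1m\big)J_mu\Big).$$

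**Proof:** The identity states that $(u-J_mu)/m\in A(J_mu)$. ■

**Lemma 2** (see [6]). *For each $u\in H$, $J_\beta u\to P_Fu$ strongly as $\beta\to\infty$.*

**Proof:** Put $q_\beta=J_\beta u$ and $p=P_Fu$. Monotonicity gives $\|q_\beta-p\|^2\le\langle u-p,q_\beta-p\rangle$. Hence $q_\beta$ is bounded and $A q_\beta\ni(u-q_\beta)/\beta\to0$, so every weak cluster point of $q_\beta$ lies in $F$. The upper limit of $\langle u-p,q_\beta-p\rangle$ is therefore at most zero. ■

**Lemma 3.** *For $u,v\in H$ and $0<\beta\le m$,*
$$\frac\beta m\,\|J_mu-v\|\le\Big\|J_\beta\Big(v+\frac\beta m(u-v)\Big)-v\Big\|\le\|J_mu-v\|.$$

**Proof:** Put $g=(u-v)/m$, $p=J_\beta(v+\beta g)-v$ and $q=J_mu-v$. Then $g-p/\beta\in A(v+p)$ and $g-q/m\in A(v+q)$, so $\langle p/\beta-q/m,\,p-q\rangle\le0$. The Cauchy–Schwarz inequality gives
$$(\|p\|-\|q\|)\Big(\frac{\|p\|}{\beta}-\frac{\|q\|}{m}\Big)\le0,$$
which is the assertion. ■

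We now fix the terminology. Let $\mathbb N=\{0,1,\dots\}$, let $1_S$ be the indicator of $S\subset\mathbb N$, and give $\mathbb R^{\mathbb N}$ the product topology. Intervals of indices are intervals of integers, and operations on sequences are coordinatewise.

An **error class** is a linear subspace $E\subset\mathbb R^{\mathbb N}$ that contains the finitely supported sequences and is solid, meaning that $|\delta|\le|\varepsilon|$ and $\varepsilon\in E$ imply $\delta\in E$. Its nonnegative members form the set $E_+$. The class is **analytic** if it is a continuous image of $\mathbb N^{\mathbb N}$. Nonempty Borel subsets of Polish spaces, and their continuous images, have this property [11, Sections 13 and 14].

A set $S\subset\mathbb N$ is **negligible** if $1_S\in E$. Finite sets are negligible, and so are finite unions of negligible sets. If $\varepsilon\in E$ and $\eta>0$, then $\{n:\varepsilon_n>\eta\}$ is negligible.

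Fix step bounds $b_n\ge1$. (Any bounds with $\inf b_n>0$ are brought to this form by rescaling $A$.) At each time $n\in\mathbb N$, a **method** chooses a point $x_n\in H$, a step size $\beta_n\in(0,b_n]$ and an approximate solution $z_n\in H$. It then makes a call and receives the answer

$$y_n=J_{\beta_n}x_n+e_n. \tag{3}$$

The choices at time $n$ are arbitrary functions of $y_0,\dots,y_{n-1}$. No continuity or bound on memory is required. These functions may depend on $E$, $\{b_n\}$ and $u$, but the method has no access to $A$ or to the errors except through (3). Convergence of a method means convergence of $\{z_n\}$. We say that *the errors are in $E$* if $\{\|e_n\|\}\in E$.

For $c>0$, let $w^c$ be the sequence
$$w^c_n=\min\{cb_n,1\}.$$
A set $K\subset[0,\infty)^{\mathbb N}$ is *hereditary* if $0\le\delta\le\varepsilon\in K$ implies $\delta\in K$. We call $K$ **thin** if it is closed, hereditary, and contains no sequence $w^c1_{\mathbb N\setminus S}$ with $c>0$ and $S$ negligible. We shall use the auxiliary condition

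> **(E4)** $E_+$ is contained in a countable union of thin sets.

Finite unions of thin sets are thin. Under (E4) we may therefore fix nonempty thin sets $K_1\subset K_2\subset\cdots$ whose union contains $E_+$. A finite set $G\subset\mathbb N$ is then called a **$k$-quorum** if $w^{1/k}1_G\notin K_k$.

For example, if $E=\ell^p$ with $p<\infty$ and $b_n\equiv1$, we can take $K_k=\{\varepsilon\ge0:\sum\varepsilon_n^p\le k\}$. The $k$-quorums are then the finite sets with more than $k^{p+1}$ elements.

**Lemma 4.** *Assume (E4).*

*(a) Let $S$ be negligible, $n_0\in\mathbb N$ and $k\ge1$. If $L$ is large enough, every finite set containing $[n_0,L]\setminus S$ is a $k$-quorum.*

*(b) For each $\varepsilon\in E_+$ there are $\eta_k\in(0,\infty]$ with $\eta_k\to0$ such that every $k$-quorum contains an index $n$ with*
$$\varepsilon_n\le\eta_k\min\{b_n/k,1\}.$$

**Proof:** (a) The set $S'=S\cup\{n:n<n_0\}$ is negligible. As $L\to\infty$, the sequences $w^{1/k}1_{[n_0,L]\setminus S}$ converge to $w^{1/k}1_{\mathbb N\setminus S'}\notin K_k$. The claim follows because $K_k$ is closed and hereditary.

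(b) Let $\eta_k$ be the least of the numbers $1/i$, $i\in\{1,\dots,k\}$, for which $i\varepsilon\in K_k$, and let $\eta_k=\infty$ if there is none. Each multiple $i\varepsilon$ lies in $K_k$ for all large $k$, so $\eta_k\to0$.

Quorums are nonempty because $0\in K_k$, which settles the case $\eta_k=\infty$. If $\eta_k=1/i$ and the inequality fails throughout a finite set $G$, then $w^{1/k}1_G\le i\varepsilon\in K_k$. Hence $G$ is not a $k$-quorum. ■

## 3 A characterization of acceptable errors

We first show that (E4) is necessary and sufficient for an arbitrary error class, and then identify it with (E3) for analytic classes. The method in the first theorem computes candidates for $J_mu$ and tests them by a vote among later calls. By Lemma 4, a quorum of high order always contains an accurate call, although the method cannot tell which call it is.

**Theorem 1.** *Let $E$ be an error class satisfying (E4), and let $u\in H$. Then there is a method that converges strongly to $P_Fu$ for every maximal monotone operator $A$ on $H$ with $F\ne\emptyset$ and all errors in $E$.*

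**Proof:** For the analysis, fix $A$ and errors in $E$. Put $\varepsilon_n=\|e_n\|$ and take $\eta_k$ from Lemma 4(b). The method itself uses neither $\varepsilon_n$ nor $\eta_k$.

*Step 1: Evaluation.* An *evaluation of order $k$* at a point $x$ repeats the call with $x_n=x$ and $\beta_n=1$. It stops as soon as the times of these calls include a $k$-quorum $G$ such that
$$\|y_n-y_{n'}\|\le1/k\qquad\text{for all }n,n'\in G.$$
It takes the first such $G$ in a fixed enumeration of the finite subsets of $\mathbb N$, and returns $y=y_{\min G}$.

The evaluation stops, by Lemma 4(a) with $S=\{n:\varepsilon_n>1/(2k)\}$. By Lemma 4(b), some $n\in G$ has $\varepsilon_n\le\eta_k$. Hence

$$\|y-J_1x\|\le\eta_k+1/k. \tag{4}$$

*Step 2: Candidates.* Let $k\ge m\ge1$ be integers. Put $v_0=u$, and for $j=0,\dots,k-1$ let $v_{j+1}$ be the result of an evaluation of order $k$ at $\frac1mu+(1-\frac1m)v_j$. Lemma 1 and (4) give
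$$\|v_{j+1}-J_mu\|\le\big(1-\tfrac1m\big)\|v_j-J_mu\|+\eta_k+1/k.$$
Thus the candidate $v=v_k$ satisfies

$$d:=\|v-J_mu\|\le\big(1-\tfrac1m\big)^k\|u-J_mu\|+m(\eta_k+1/k). \tag{5}$$

*Step 3: The test.* To test $v$, make successive calls with
$$\beta_n=\min\{b_n,m\},\qquad x_n=v+\frac{\beta_n}m(u-v),$$
and put $d_n=\|y_n-v\|$. Here $1\le\beta_n\le m$, and Lemma 3 gives

$$\frac{\beta_n}{m}\,d-\varepsilon_n\le d_n\le d+\varepsilon_n. \tag{6}$$

The time $n$ votes *yes* if $d_n\le2/m^2$, and it votes *no* if $d_n\ge1/(2m^3)$. A time may cast both votes. The test stops as soon as its yes-times or its no-times form a $k$-quorum. The candidate is accepted if at that moment the yes-times form one, and is rejected otherwise.

The test always stops. If $d\le1/m^2$, then by (6) every time with $\varepsilon_n\le1/m^2$ votes yes. If $d>1/m^2$, then every time with $\varepsilon_n\le1/(2m^3)$ votes no. In either case Lemma 4(a) applies.

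Suppose that $v$ is accepted. Since $k\ge m$, Lemma 4(b) provides a yes-time $n$ with $\varepsilon_n\le\eta_k\beta_n/m$. The left inequality in (6), together with $\beta_n\ge1$, yields

$$d\le\frac2m+\eta_k. \tag{7}$$

Suppose instead that $v$ is rejected. Then some no-time has $\varepsilon_n\le\eta_k$, and the right inequality in (6) yields

$$d+\eta_k\ge\frac1{2m^3}. \tag{8}$$

*Step 4: The method.* The method runs in stages $m=1,2,\dots$. In stage $m$ it carries out Steps 2 and 3 for $k=m,m+1,\dots$, until a candidate is accepted. At every time, $z_n$ is the most recently accepted candidate, with $z_n=u$ before the first acceptance.

For fixed $m$, (5) shows that $d+\eta_k\to0$ as $k\to\infty$. By (8), stage $m$ therefore ends after finitely many calls. By (7), its accepted candidate $v^{(m)}$ satisfies
$$\|v^{(m)}-J_mu\|\le\frac2m+\sup_{k\ge m}\eta_k\longrightarrow0 .$$
Lemma 2 now gives $z_n\to P_Fu$. ■

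**Remark 1:** If $b=\sup b_n<\infty$, Lemma 4(b) improves the bound in (4) to $(b\eta_k+1)/k$. Using order $2^j$ for the $j$-th evaluation then makes the resulting errors summable. Thus any algorithm with $\beta_n\equiv1$ that tolerates (E1) can be run on these evaluations, for instance (2) under the hypotheses of [4, Theorem 4].

For the converse, a single operator and its constant perturbations are enough. Call a maximal monotone operator $A_0$ **unstable** if $0\in R(A_0)$ and there are $\rho>0$ and vectors $f_i\in R(A_0)$ with $f_i\to0$ such that

$$\limsup_{i\to\infty}\operatorname{dist}\big(z,A_0^{-1}f_i\big)>\rho\qquad\text{for every }z\in H. \tag{9}$$

The normal cone operator $N_{[-1,1]}$ on $\mathbb R$ is unstable, with $f_i=(-1)^i/i$ and $\rho=1/2$. So is every bounded linear monotone operator with nonclosed range. In that case, take $f_i=A_0a_i$, where $a_i\perp\ker A_0$, $\|a_i\|\to\infty$ and $A_0a_i\to0$.

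**Theorem 2.** *Let $E$ be an error class and let $A_0$ be unstable. Assume that either $D(A_0)$ or $\{b_n\}$ is bounded. If some method converges strongly to a zero of $A_0-f$ for every $f\in R(A_0)$ and all errors in $E$, then (E4) holds.*

**Proof:** Let $\Sigma=\{0,f_1,f_2,\dots\}$, and let $J^0_\beta$ be the resolvent of $A_0$. The resolvent of $A_0-f$ is $x\mapsto J^0_\beta(x+\beta f)$. Resolvents are nonexpansive and $\Sigma$ is bounded, so under either boundedness assumption there is a constant $M$ such that
$$\|J^0_\beta(x+\beta g)-J^0_\beta(x+\beta f)\|\le M\min\{b_n\|g-f\|,1\}$$
for all $n\in\mathbb N$, $x\in H$, $f,g\in\Sigma$ and $0<\beta\le b_n$.

For a finite word $t=(t_0,\dots,t_{n-1})$ over $\Sigma$, let $z(t)$ be the output $z_n$ of the method when its calls receive the answers
$$y_l=J^0_{\beta_l}(x_l+\beta_lt_l),\qquad l<n.$$
These may be regarded as inexact answers for $A_0-f$. So for every infinite word $t$ and every $f\in\Sigma$,

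$$\big\{\min\{b_n\|t_n-f\|,1\}\big\}_n\in E\ \Longrightarrow\ z(t_0,\dots,t_{n-1})\text{ converges to a point of }A_0^{-1}f. \tag{10}$$

Let $\varepsilon\in[0,\infty)^{\mathbb N}$. We say that a finite word $t$ *extends $s$ within $\varepsilon$* if $t$ begins with $s$ and, at each additional position $n$,
$$t_n=0\quad\text{or}\quad\min\{b_n\|t_n\|,1\}<2\varepsilon_n.$$
For each of the countably many finite words $s$, put
$$K_s=\big\{\varepsilon\ge0:\ \|z(t)-z(s)\|\le\rho\text{ whenever }t\text{ extends }s\text{ within }\varepsilon\big\}.$$

*Claim 1: The sets $K_s$ cover $E_+$.*

Suppose that $\varepsilon\in E_+$ lies in none of them. Starting from the empty word, we can then extend repeatedly within $\varepsilon$, each time changing the output by more than $\rho$. This produces an infinite word $t$ with $\min\{b_n\|t_n\|,1\}\le2\varepsilon_n$ for all $n$, along which the outputs are not Cauchy. That contradicts (10) with $f=0$.

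*Claim 2: Each $K_s$ is thin.*

Clearly $K_s$ is hereditary. It is closed, because the statement that a given $t$ extends $s$ within $\varepsilon$ consists of finitely many strict inequalities on $\varepsilon$.

Suppose that $\varepsilon=w^c1_{\mathbb N\setminus S}\in K_s$, where $c>0$ and $S$ is negligible. By (9), there is $f\in\Sigma$ with $\|f\|\le c$ and $\operatorname{dist}(z(s),A_0^{-1}f)>\rho$. Continue $s$ to an infinite word $t$ by putting $t_n=0$ for $n\in S$ and $t_n=f$ for $n\notin S$. Every initial segment of $t$ longer than $s$ extends $s$ within $\varepsilon$, so the corresponding outputs stay within $\rho$ of $z(s)$. But $t_n=f$ outside a negligible set, so by (10) they converge to a point of $A_0^{-1}f$. This contradicts the choice of $f$.

The two claims give (E4). ■

We can now prove the main result.

**Theorem 3.** *Let $E$ be an error class and let $b_n\ge1$ be step bounds. The following statements are equivalent.*

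*(i) For every real Hilbert space $H$ and every $u\in H$, some method converges strongly to $P_Fu$ for all maximal monotone operators with $F\ne\emptyset$ and all errors in $E$.*

*(ii) On $H=\mathbb R$, some method converges to a zero of $N_{[-1,1]}-f$ for all $f\in\mathbb R$ and all errors in $E$.*

*(iii) Condition (E4) holds.*

*These statements imply (E3). If $E$ is analytic, they are equivalent to (E3).*

**Proof:** Statement (i) implies (ii), Theorem 2 gives (ii)$\Rightarrow$(iii), and Theorem 1 gives (iii)$\Rightarrow$(i). The comparison with (E3) takes three steps.

*Step 1: (E4) implies (E3).* Let $S_1,S_2,\dots$ be negligible. By Lemma 4(a), we can choose $k$-quorums $G_k$ such that $\max G_k<\min G_{k+1}$ and $G_k$ is disjoint from $S_1\cup\dots\cup S_k$. Put

$$\delta=\sum_{k\ge1}w^{1/k}1_{G_k}. \tag{11}$$

Then $0\le\delta\le1$, and $\delta_n/b_n\le1/k$ on $G_k$, so $\delta_n/b_n\to0$. The support of $\delta$ meets each $S_j$ in a finite set. Since $\delta\ge w^{1/k}1_{G_k}$, the sequence $\delta$ lies in no $K_k$. Hence $\delta\notin E$.

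*Step 2: A countable family of negligible sets.* Assume now that $E$ is analytic and that (E4) fails. Write $E_+=h(\mathbb N^{\mathbb N})$ with $h$ continuous. For a finite word $\sigma$ over $\mathbb N$, let $[\sigma]\subset\mathbb N^{\mathbb N}$ be the set of its infinite extensions. Call a subset of $E_+$ *coverable* if it lies in a countable union of thin sets.

Let $U$ be the union of those $[\sigma]$ for which $h([\sigma])$ is coverable. Then $h(U)$ is coverable, so $X=\mathbb N^{\mathbb N}\setminus U$ is nonempty. Let $\mathcal T$ be the countable set of words $\sigma$ with $[\sigma]\cap X\neq\emptyset$. For $\sigma\in\mathcal T$, the set $h([\sigma]\cap X)$ is not coverable, since otherwise $h([\sigma])$ would be coverable and $[\sigma]\subset U$.

Let $C_\sigma$ be the closure of
$$\{\delta:\ 0\le\delta\le h(\xi)\text{ for some }\xi\in[\sigma]\cap X\}.$$
This closure is hereditary, because $0\le\delta\le\lim_j\varepsilon^j$ implies $\delta=\lim_j\min\{\delta,\varepsilon^j\}$. It contains $h([\sigma]\cap X)$, so it is not thin. Consequently
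$$w^{c_\sigma}1_{\mathbb N\setminus S_\sigma}\in C_\sigma$$
for some $c_\sigma>0$ and some negligible set $S_\sigma$.

It follows that for every $L$ there is $\xi\in[\sigma]\cap X$ with $2h(\xi)_n>w_n^{c_\sigma}$ for all $n\in[0,L]\setminus S_\sigma$. By continuity, these finitely many inequalities persist near $\xi$. Thus, for every $\sigma\in\mathcal T$ and every $L$, there is a proper extension $\tau=\tau(\sigma,L)\in\mathcal T$ of $\sigma$ such that

$$2h(\xi)_n>w^{c_\sigma}_n\qquad\text{for all }\xi\in[\tau]\text{ and }n\in[0,L]\setminus S_\sigma. \tag{12}$$

*Step 3: The family $\{S_\sigma\}_{\sigma\in\mathcal T}$ violates (E3).* Let $\delta\ge0$ be bounded, with $\delta_n/b_n\to0$ and with support meeting each $S_\sigma$ in a finite set. We must show that $\delta\in E$, and we may assume that $\delta\le1$. For each $\sigma\in\mathcal T$ there is then an index $n(\sigma)$ such that

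$$\delta_n\le w^{c_\sigma}_n\,1_{\mathbb N\setminus S_\sigma}(n)\qquad\text{for }n\ge n(\sigma). \tag{13}$$

Let $\sigma_0$ and $\sigma_1$ be the empty word, and define recursively
$$L_j=\max\{j,\,n(\sigma_{j+1})\},\qquad\sigma_{j+2}=\tau(\sigma_j,L_j),\qquad j\ge0.$$
The words with even index increase to some $\xi\in\mathbb N^{\mathbb N}$, and those with odd index increase to some $\xi'\in\mathbb N^{\mathbb N}$. For each $j$, one of $\xi,\xi'$ belongs to $[\sigma_{j+2}]$. Hence (12) and (13) give
$$\delta_n\le2h(\xi)_n+2h(\xi')_n\qquad\text{whenever }n(\sigma_j)\le n\le L_j.$$

These intervals cover all $n\ge n(\sigma_0)$. Indeed, let $j$ be the least index with $L_j\ge n$. Then either $j=0$, or $n>L_{j-1}\ge n(\sigma_j)$. So, apart from finitely many coordinates, $\delta$ is dominated by $2h(\xi)+2h(\xi')\in E$. Therefore $\delta\in E$. ■

We call $E$ **acceptable**, for the given step bounds, if it satisfies statements (i)–(iii) of Theorem 3.

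**Corollary 1.** *If $\{b_n\}$ is bounded, an analytic error class $E\subset c_0$ is acceptable if and only if $E\ne c_0$. If $\{b_n\}$ is unbounded, then $c_0$ is acceptable.*

**Proof:** For $E\subset c_0$, the negligible sets are the finite sets, so the restriction on the support in (E3) is void. If $\{b_n\}$ is bounded, (E3) says exactly that some null sequence lies outside $E$. If $\{b_n\}$ is unbounded, the Borel class $c_0$ satisfies (E3): take for $\delta$ the indicator of an infinite set along which $b_n\to\infty$. ■

**Remark 2:** Acceptable errors need not be bounded. Fix $p<\infty$, and let $E$ consist of the sequences that are $p$-summable outside some set of density zero and arbitrary on that set. This class is the sum of two Borel spaces, so it is analytic. Its negligible sets are the sets of density zero. Given countably many of them, there is a set $S$ of density zero that contains each one up to finitely many points. The sequence $\delta_n=1_{\mathbb N\setminus S}(n)/\log(n+2)$ then verifies (E3), for any step bounds.

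**Remark 3:** The sets $S_j$ cannot be omitted from (E3). Partition $\mathbb N$ into infinite sets $S_1,S_2,\dots$, and let $E$ consist of the sequences whose support meets all but finitely many $S_j$ in a finite set. This class contains no strictly positive sequence, so it does not contain $c_0$. Nevertheless, it violates (E3) for all step bounds.

**Remark 4:** Analyticity cannot be omitted either. Let $b_n\equiv1$, let $\mathcal U$ be a free ultrafilter on $\mathbb N$, and let $E$ consist of the null sequences that vanish on a member of $\mathcal U$. Then $E\ne c_0$, so (E3) holds. Suppose that (E4) also holds, and split (11) into its sums over even and odd $k$. These two sums have disjoint supports, so one of them belongs to $E$. But neither lies in any $K_k$, a contradiction.

**Remark 5:** Errors may also be placed inside the resolvent, as in the second algorithm of [4], so that $y_n=J_{\beta_n}(x_n+e_n)$. Theorem 1 covers this case because resolvents are nonexpansive and $E$ is solid. For bounded $\{b_n\}$, Theorem 2 covers it too, since the answers used in its proof have this form for $A_0-f$, with $e_n=\beta_n(t_n-f)$. Hence Theorem 3 holds unchanged in that model when the step sizes are bounded.

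## 4 Four parameter algorithms with prescribed parameters

In this section $\{b_n\}$ is bounded. We ask when the adaptive method of Theorem 1 can be replaced by the recursion

$$x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_n\big(J_{\beta_n}x_n+e_n\big),\qquad n\ge0, \tag{14}$$

where $\beta_n\in(0,b_n]$ and $\alpha_n,\lambda_n,\gamma_n\in[0,1]$, with $\alpha_n+\lambda_n+\gamma_n=1$, are fixed in advance. This is (2) with the error placed in the computed value of the resolvent, and it is a method with $z_n=x_n$.

The relevant condition is

> **(E5)** There is a nonnegative sequence $\gamma$ with $\sum\gamma_n=\infty$ such that $\sum\gamma_n|\varepsilon_n|<\infty$ for every $\varepsilon\in E$.

Weighted summability of this kind is a familiar sufficient condition for weak convergence of relaxed iterations [7]. The next theorem shows that, as a condition on a whole class, it is also necessary for (14). A seminorm $p$ on $E$ is called *monotone* if $|\delta|\le|\varepsilon|$ implies $p(\delta)\le p(\varepsilon)$.

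**Theorem 4.** *Let $E$ be an error class and let $\{b_n\}$ be bounded. The following statements are equivalent.*

*(i) There are parameters for which (14) converges strongly to $P_Fu$ in every Hilbert space, for all maximal monotone operators with $F\neq\emptyset$, all $u$ and $x_0$, and all errors in $E$.*

*(ii) There is a monotone seminorm $p$ on $E$ with $p(1_{[0,L]})\to\infty$ as $L\to\infty$.*

*(iii) Condition (E5) holds.*

**Proof:** *Step 1: (i) implies (ii).* For an arbitrary real sequence $\varepsilon$, define
$$s_0(\varepsilon)=0,\qquad s_{n+1}(\varepsilon)=(1-\alpha_n)s_n(\varepsilon)+\gamma_n|\varepsilon_n|.$$
This is (14) with $H=\mathbb R$, $A=0$, $u=x_0=0$ and $e_n=|\varepsilon_n|$. Hence $s_n(\varepsilon)\to0$ for $\varepsilon\in E$, and $p=\sup_ns_n$ is a monotone seminorm on $E$.

Suppose that $p(1_{[0,L]})\le C$ for all $L$. Then $s_n(1_{\mathbb N})\le C$ for all $n$. For every $\varepsilon\in c_0$ and every $L$, this gives
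$$s_n(\varepsilon)\le s_n(\varepsilon1_{[0,L]})+C\sup_{l>L}|\varepsilon_l|,$$
and therefore $s_n(\varepsilon)\to0$. By nonexpansiveness, the iterates of (14) with and without errors differ by at most $s_n(\{\|e_l\|\})$. Thus $c_0$ is acceptable, contrary to Corollary 1. The nondecreasing sequence $p(1_{[0,L]})$ must therefore tend to infinity.

*Step 2: (ii) implies (iii).* By the triangle inequality, we can partition $\mathbb N$ into consecutive finite intervals $I_1,I_2,\dots$ with $p(1_{I_l})\ge2^l$. The Hahn–Banach theorem, applied on $\mathbb R^{I_l}$, gives numbers $a_n$, $n\in I_l$, such that
$$\sum_{n\in I_l}a_n=p(1_{I_l}),\qquad\sum_{n\in I_l}a_n\varepsilon_n\le p(\varepsilon1_{I_l})\quad\text{for all }\varepsilon\in E.$$
Changing the signs of the $\varepsilon_n$ and using monotonicity, we obtain $\sum_{n\in I_l}|a_n||\varepsilon_n|\le p(\varepsilon)$. For $n\in I_l$, put $\gamma_n=|a_n|/\sum_{j\in I_l}|a_j|$. Then
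$$\sum_{n\in I_l}\gamma_n=1,\qquad\sum_{n\in I_l}\gamma_n|\varepsilon_n|\le2^{-l}p(\varepsilon),$$
which proves (E5).

*Step 3: (iii) implies (i).* Take $\gamma$ from (E5). Replacing $\gamma_n$ by $\min\{\gamma_n,1/2\}$, we may assume that $\gamma_n\le1/2$. Partition $\mathbb N$ into consecutive finite intervals $B_1,B_2,\dots$ with $\sum_{n\in B_m}\gamma_n\ge m$, and set

$$\alpha_n=\gamma_n/m,\qquad\lambda_n=1-\alpha_n-\gamma_n,\qquad\beta_n=1\qquad(n\in B_m). \tag{15}$$

Let $q_m=(u+mJ_{m+1}u)/(m+1)$. By Lemma 2, $q_m\to P_Fu$. By Lemma 1, $J_1q_m=J_{m+1}u$, so that
$$q_m=\alpha_nu+\lambda_nq_m+\gamma_nJ_1q_m\qquad(n\in B_m).$$
Subtracting this from (14) gives

$$\|x_{n+1}-q_m\|\le(1-\alpha_n)\|x_n-q_m\|+\gamma_n\|e_n\|\qquad(n\in B_m). \tag{16}$$

Put $D_m=\|x_{\min B_m}-q_m\|$ and $r_m=\sum_{n\in B_m}\gamma_n\|e_n\|$. By (E5), $r_m\to0$. Since $\sum_{n\in B_m}\alpha_n\ge1$, inequality (16) implies
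$$D_{m+1}\le\tfrac12D_m+r_m+\|q_{m+1}-q_m\|,$$
and hence $D_m\to0$. Finally, (16) gives $\|x_n-q_m\|\le D_m+r_m$ for $n\in B_m$. Thus $x_n\to P_Fu$. ■

**Remark 6:** Some acceptable classes are beyond the reach of (14). Let $E$ consist of the null sequences whose support has density zero. It is acceptable by Corollary 1.

Now let $\gamma\ge0$ be nonsummable. For each $k$, some residue class modulo $k$ carries a divergent part of $\sum\gamma_n$. Choose a finite subset $G_k$ of that residue class with $\sum_{n\in G_k}\gamma_n\ge k$, and with $\min G_k>k+\max G_{k-1}$ for $k\ge2$. The gaps in $\bigcup_kG_k$ tend to infinity, so $\varepsilon=\sum_kk^{-1}1_{G_k}$ belongs to $E$. But $\sum\gamma_n\varepsilon_n=\infty$, so (E5) fails.

### 4.1 The case when $E$ is a Banach lattice

For the usual normed sequence spaces, such as weighted $\ell^p$, Orlicz and Lorentz spaces, adaptive methods accept no more than (14) does. Analyticity is not needed here.

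**Corollary 2.** *Let $\{b_n\}$ be bounded, and let the error class $E$ be complete in a monotone norm $p$. Then $E$ is acceptable if and only if $c_0\not\subset E$. In that case there are parameters of the form (15) for which (14) converges strongly to $P_Fu$ for all maximal monotone operators with $F\ne\emptyset$ and all errors in $E$.*

**Proof:** If $c_0\subset E$, then $E$ is not acceptable, by Corollary 1.

Suppose next that $p(1_{[0,L]})\le C$ for all $L$, and let $\varepsilon\in c_0$. Then
$$p(\varepsilon1_{[L,L']})\le C\sup_{n\ge L}|\varepsilon_n|,$$
so the truncations of $\varepsilon$ form a Cauchy sequence in $E$. The coordinates are continuous for a monotone norm, so the limit is $\varepsilon$. Thus $c_0\subset E$.

Consequently, if $c_0\not\subset E$, then $p(1_{[0,L]})\to\infty$, and Theorem 4 applies. ■

**Remark 7:** By Hölder's inequality, the single choice $\gamma_n=1/(n+2)$ in (15) works for all the classes $\ell^p$ with $p<\infty$.

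Small values of $\gamma_n$ are essential: if $\liminf\gamma_n>0$, then statement (i) of Theorem 4 fails for these parameters and every $\ell^p$ with $p>1$. Indeed, for $A=N_{\{0\}}$ on $\mathbb R$, $u=x_0=1$ and zero errors, we have $x_{n+1}\ge\alpha_n$, so convergence forces $\alpha_n\to0$. Choose disjoint intervals of lengths $2^j$ on which $\alpha_n\le2^{-j-1}$. Let $e_n=2^{-j}$ on the $j$-th interval and $e_n=0$ elsewhere. These errors are in $\ell^p$, but for $A=0$ and $u=x_0=0$ they give
$$\limsup x_n\ge\tfrac12\liminf\gamma_n>0.$$
The same example applies to (2), where the errors are not multiplied by $\gamma_n$, for every choice of $\{\gamma_n\}$.

## 5 Concluding remarks

For analytic error classes and step bounds $b_n\ge1$, condition (E3) decides whether problem (1) can be solved by any method that does not know the errors. For arbitrary error classes, (E4) does the same. In both cases, the minimization of linear functions on $[-1,1]$ is already as demanding as strong convergence for all maximal monotone operators. When the step sizes are bounded, Theorem 2 shows that the same is true of strong convergence for the equations $A_0x=f$, where $A_0$ is any one bounded linear monotone operator with nonclosed range. This holds even if the solutions are unique.

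These results locate the condition $\|e_n\|\to0$ of [3, 4] exactly. With bounded step sizes, the dependence of the algorithm on the errors cannot be removed under that condition alone. It can be removed for every strictly smaller analytic class. For Banach lattices not containing $c_0$, the four parameter recursion (14) is enough, provided that $\gamma_n$ is allowed to be small.

We make no claim about rates of convergence, and the method of Theorem 1 is not designed to economize on calls. Step bounds with $\inf b_n=0$ are not covered, because that method relies on one fixed resolvent being available at all times.
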